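\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{Rem}[theo]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\title{\textbf{Linear models with dependent errors and many regressors: a quasianalytic threshold for inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-design linear model with strictly stationary errors, when the number $p$ of regressors may be proportional to the sample size $n$. The errors satisfy Hannan's condition, and their correlations are bounded by a known non-increasing summable sequence $r_k$. We prove that asymptotically valid confidence intervals, as short as the least squares interval with known variance, exist for all designs with $\limsup p/n\le\kappa$ if and only if either $\kappa=0$, or $\kappa<1/2$ and $\sum k^{-2}\log(1/r_k)=\infty$. Under a fourth cumulant condition, we also determine the minimax risk for the variance of the least squares estimator, up to constants, for each design. When the covariances decrease geometrically, the risk for the worst design is $n^{-\omega/2+o(1)}$, where $\omega$ is the harmonic measure of an arc in an annulus.
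\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\[Y=X\beta+\ep,\]
in which $X$ is a deterministic $n\times p$ matrix and the errors come from a strictly stationary process.

For fixed $p$, inference on $\beta$ rests on two results. Hannan \cite{Hannan} proved that the least squares estimator is asymptotically normal, under a condition met by most short memory processes. Caron and Dede \cite{CD} proved, under the same condition, that a lag-window estimator computed from the residuals converges to the spectral density. They deduced confidence regions for the class of regular designs, which contains polynomial and ANOVA designs. Caron \cite{Caron} treated general designs of fixed dimension; see also \cite{CDM}. Under a fourth cumulant condition, the corresponding theory is due to Andrews \cite{Andrews}.

We ask how large the design can be. The Central Limit Theorem holds whatever $p$ is, so the difficulty lies in the variance. If $\Gamma$ is the covariance matrix of the errors and $M$ the projection on the residual space, the residuals only give access to $M\Gamma M$. The variance of the estimator depends on the action of $\Gamma$ on the orthogonal complement of that space. Stationarity is the only link between the two.

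In this paper, we determine exactly when this link is strong enough for all designs. Suppose that the correlation at lag $k$ is at most $r_k$ in absolute value. If $p=o(n)$, any summable bound suffices. If $p/n$ may reach $1/2$, no bound suffices. In between, the necessary and sufficient condition is
\[\sum_{k\ge1}\frac{\log(1/r_k)}{k^2}=\infty ,\]
which is the classical condition of quasianalyticity. Thus a geometric bound permits inference for every design with $p\le0.49\,n$, with only two moments on the errors. A bound such as $\exp(-k^{0.99})$ does not permit it, even for polynomial regression with $p=\lfloor0.01\,n\rfloor$. We then compute the optimal rates. We also give an explicit correction of the lag-window estimator which needs no bound on the correlations, provided that the leverage of the design at each frequency stays below $1/2$.

The closest earlier work concerns independent heteroskedastic errors. Cattaneo, Jansson and Newey \cite{CJN} obtained consistent standard errors with $p$ proportional to $n$ when the leverage of each observation stays below $1/2$, and Jochmans \cite{Jochmans} relaxed this restriction. Chen \cite{Chen} treats independent clusters by solving a linear inverse problem for the residual moments. For time series, Gupta and Seo \cite{GS} allow a dimension that grows more slowly than $n$. Mikusheva and S{\o}lvsten \cite{MS} study the bias caused by many weakly exogenous regressors, and Lahiry and Tieplova \cite{LT} consider autoregressive regressors with independent errors. To our knowledge, no previous result covers arbitrary designs of proportional dimension with an unknown error spectrum. Our negative results also differ from those on uniform size control (see \cite{PP}), since each of them involves only two fixed short memory processes.

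Matching residual moments with their exact expectations is an old idea; see Rao \cite{Rao} and, for autocovariances, Worsley et al.\ \cite{Worsley}. The main new ingredient here is an inequality valid for every design (Lemma~\ref{level}). It says, roughly, that $p$ regressors can hide a change of the spectral density only on a fraction $2p/n$ of the frequencies. This brings into play a uniqueness theorem of Beurling \cite{Koosis} and the symmetrization method of Baernstein \cite{Baernstein}.

Section~2 sets up the framework. The threshold and the estimators are presented in Section~3, and the optimal rates in Section~4. Section~5 contains examples, and Section~6 the proofs.

\section{Hannan's condition and large designs}

\subsection{Notations and definitions}

The design $X$ has rank $p$, with $1\le p<n$. It may depend on $n$ in an arbitrary way, and this dependence is usually left out of the notation. Let $V$ be its column space, $H$ the orthogonal projection on $V$, and $M=I-H$. The residuals and their autocovariances are
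\[\hat\ep=MY=M\ep,\qquad \hat\gamma_k=\frac1n\sum_{j=1}^{n-|k|}\hat\ep_j\hat\ep_{j+|k|}.\]
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm.

A \emph{contrast} is a unit vector $a\in V$. It defines the parameter $\theta=a^tX\beta$, whose least squares estimator is $\hat\theta=a^tY$. Every linear form $c^t\beta$ is a multiple of such a parameter: take $a$ proportional to $X(X^tX)^{-1}c$.

Let $m$ be the uniform probability on $[-\pi,\pi]$, viewed as a circle, and let $e_\lambda=n^{-1/2}(e^{-\ii j\lambda})_{1\le j\le n}$. The Toeplitz matrix of a real continuous function $g$ with Fourier coefficients $g_k$ is
\begin{equation}\label{toep}
T(g)=(g_{j-l})_{1\le j,l\le n}=n\int g(\lambda)\,e_\lambda e_\lambda^*\,dm(\lambda).
\end{equation}
It is non-negative if $g\ge0$, and $\|T(g)\|\le\|g\|_\infty$. We denote by $\mathcal A$ the set of real even functions with $\sum|g_k|<\infty$.

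The errors are as in \cite{CD}. We have $\ep_i=\ep_0\circ\mathbb T^i$, where $\mathbb T$ is invertible, bimeasurable and preserves $\PP$. The filtration $\mathcal F_i=\mathbb T^{-i}\mathcal F_0$ is non-decreasing, and $P_0(Z)=\E(Z|\mathcal F_0)-\E(Z|\mathcal F_{-1})$.

\begin{defi}[Hannan process]
The sequence $(\ep_i)$ is a Hannan process if $\ep_0$ is centered, square integrable and $\mathcal F_\infty$-measurable, $\mathcal F_{-\infty}$ is trivial, and
\begin{equation}\tag{C1}\label{C1}
\sum_{j\in\mathbb Z}\|P_0(\ep_j)\|_{\LL^2}<\infty.
\end{equation}
\end{defi}

The covariances $\gamma(k)$ are then absolutely summable. We put $G(\lambda)=\sum_k\gamma(k)e^{\ii k\lambda}$, so that the spectral density is $G/2\pi$. With $\Gamma=T(G)$, the variance of $\hat\theta$ is $\sigma_n^2=a^t\Gamma a$.

\subsection{Linear and quadratic forms}

As for independent errors \cite{Huber}, asymptotic normality only requires Lindeberg's condition on the contrast:
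\begin{equation}\tag{C2}\label{C2}
\max_{1\le j\le n}|a_j|\longrightarrow0.
\end{equation}

\begin{prop}\label{forms}
Let $(\ep_i)$ be a Hannan process.
\begin{enumerate}
\item[(i)] If $\min G>0$ and \eqref{C2} holds, then $(\hat\theta-\theta)/\sigma_n$ converges in distribution to $\mathcal N(0,1)$.
\item[(ii)] If $A_n$ are real symmetric matrices with $\|A_n\|_1\le1$ and $\|A_n\|\to0$, then $\ep^tA_n\ep-\tr(A_n\Gamma)\to0$ in $\LL^1$.
\end{enumerate}
\end{prop}

Part (i) is Hannan's theorem, written for triangular arrays. Both parts follow from the usual martingale approximation, and a short proof is included.

\subsection{Envelopes and oracle intervals}

\begin{defi}[Envelope]
An envelope is a positive, non-increasing and summable sequence $r=(r_k)_{k\ge0}$ with $r_0=1$. It is quasianalytic if
\begin{equation}\tag{Q}\label{Q}
\sum_{k\ge1}k^{-2}\log(1/r_k)=\infty.
\end{equation}
\end{defi}

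We set $r_{-k}=r_k$, $R=\sum_{k\in\mathbb Z}r_k$ and
\[K(r)=\{g\in\mathcal A:\ |g_k|\le r_k\text{ for all }k\}.\]
This set is convex, and compact for the uniform norm. Let $\mathcal H(r)$ be the class of Hannan processes such that $\min G>0$ and $|\gamma(k)|\le r_k\gamma(0)$ for all $k$.

Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the quantile of order $1-\alpha/2$ of $\mathcal N(0,1)$. If $\sigma_n$ were known, one would use the interval $\hat\theta\pm z_\alpha\sigma_n$.

\begin{defi}[Oracle intervals]
Given sequences of designs and contrasts, intervals $I_n=I_n(Y)$ are oracle intervals for $\mathcal H(r)$ if, for each process in $\mathcal H(r)$ and each $\delta>0$,
\[\liminf_{n\to\infty}\ \inf_\beta\PP(\theta\in I_n)\ge1-\alpha,\qquad
\sup_\beta\PP\big(|I_n|>2z_\alpha(1+\delta)\sigma_n\big)\longrightarrow0.\]
\end{defi}

The intervals need not be centered at $\hat\theta$, and no uniformity in the error process is required.

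\section{Estimation of the spectral density}

\subsection{Arbitrary designs}

Our main result is the following.

\begin{theo}\label{main}
Let $r$ be an envelope and $\kappa\in[0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Oracle intervals for $\mathcal H(r)$ exist for all designs with $\limsup p/n\le\kappa$ and all contrasts satisfying \eqref{C2}.
\item[(b)] Either $\kappa=0$, or $\kappa<1/2$ and $r$ is quasianalytic.
\end{enumerate}
\end{theo}

The two implications are Corollary~\ref{stud} and Theorem~\ref{neg} below. The convergence theorem of \cite{CD} does not extend to $\kappa>0$. Indeed, a lag-window estimator of the spectral density has integral $\hat\gamma_0$, and for white noise $\E\hat\gamma_0=(1-p/n)\gamma(0)$. We fit the whole matrix of residual products instead. Let
\[\mathcal C(r)=\{g\in\mathcal A:\ g\ge0,\ |g_k|\le r_kg_0\text{ for all }k\},\]
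and let $\hat G_n$ be any measurable function of $\hat\ep$ such that
\begin{equation}\label{est}
\hat G_n\in\operatorname*{argmin}_{g\in\mathcal C(r)}\ \big\|\hat\ep\hat\ep^{\,t}-MT(g)M\big\|_F .
\end{equation}
This is a convex least squares problem, and it involves no bandwidth.

\begin{theo}\label{pos}
Assume that $(r,\kappa)$ satisfies (b) and that $\limsup p/n\le\kappa$. Then, for every process in $\mathcal H(r)$,
\[\|\hat G_n-G\|_\infty\longrightarrow0\quad\text{in probability.}\]
\end{theo}

\begin{Cor}\label{stud}
Under the assumptions of Theorem~\ref{pos}, let $d$ be fixed, and let $U$ be an $n\times d$ matrix whose columns are orthonormal contrasts satisfying \eqref{C2}. Then
\[\big(U^tT(\hat G_n)U\big)^{-1/2}\,(U^tY-U^tX\beta)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,I_d).\]
In particular, $\hat\theta\pm z_\alpha(a^tT(\hat G_n)a)^{1/2}$ are oracle intervals.
\end{Cor}

The corollary also yields chi-square tests of $d$ linear restrictions. For the converse, the polynomial and ANOVA designs of \cite{CD} provide counterexamples once their dimension grows.

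\begin{theo}\label{neg}
Let $\bar a=n^{-1/2}(1,\dots,1)^t$. There are no oracle intervals for $\mathcal H(r)$ and the contrast $\bar a$ in either of the following cases.
\begin{enumerate}
\item[(i)] The envelope is not quasianalytic, and $x_{i,j}=i^{\,j-1}$ for $1\le j\le\lfloor\kappa n\rfloor$, where $0<\kappa<1$.
\item[(ii)] The envelope is arbitrary, and $X$ is the ANOVA design with groups $\{1,2\},\{3,4\},\dots$, so that $p=\lceil n/2\rceil$.
\end{enumerate}
\end{theo}

In both cases, no intervals work simultaneously for Gaussian white noise and for one other fixed Gaussian process.

\subsection{Designs with frequency leverage below one half}

Polynomial regression fails because it absorbs a whole band of frequencies. If the design takes less than half of each frequency, no envelope is needed. Define the \emph{frequency leverage} by
\[h(\lambda)=e_\lambda^*He_\lambda\in[0,1],\qquad\text{so that}\quad\int h\,dm=p/n.\]
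Let $c_n$ be integers with $c_n\to\infty$ and $c_n/n\to0$. Let $W$ denote convolution, with respect to $m$, with the Fej\'er kernel $\sum_{|k|<c_n}(1-|k|/c_n)e^{\ii k\lambda}$. We assume that, for some $\eta$ independent of $n$,
\begin{equation}\tag{C3}\label{C3}
\|Wh\|_\infty\le\eta<1/2.
\end{equation}
This is the case if $\|h\|_\infty\le\eta$, and also for any design with $c_np/n\le\eta$.

Let $J(\lambda)=|e_\lambda^*\hat\ep|^2$, so that $WJ$ is Bartlett's estimator of $G$ computed from the residuals. Put
\[u_\lambda=Me_\lambda-(1-h(\lambda))e_\lambda,\qquad D=W\big((1-h)^2\big),\qquad
\mathcal L\varphi=W\big(\lambda\mapsto u_\lambda^*T(\varphi)u_\lambda\big).\]
These quantities do not depend on $Y$.

\begin{theo}\label{lev}
Under \eqref{C3}, the linear equation $D\tilde G_n+\mathcal L\tilde G_n=WJ$ has a unique continuous solution $\tilde G_n$. For every Hannan process,
\[\sup_\lambda\|\tilde G_n(\lambda)-G(\lambda)\|_{\LL^1}\longrightarrow0,\]
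and $a^tT(\tilde G_n)a-\sigma_n^2\to0$ in $\LL^1$ for all contrasts.
\end{theo}

The proof transfers the diagonal dominance argument of \cite{CJN} to the frequency domain. The constant $1/2$ cannot be improved (Remark~\ref{half}).

\section{Optimal rates}

Hannan's condition gives no rate for quadratic forms. In this section, following \cite{Andrews}, the errors are centered and strictly stationary, with four moments and
\[S=\sum_{i,j,k}|\cum(\ep_0,\ep_i,\ep_j,\ep_k)|<\infty.\]
Let $\mathcal P(r)$ be the class of such processes with $S\le1$ and $|\gamma(k)|\le r_k$ for all $k$. Define
\begin{align*}
\mathcal R(X,a)&=\inf_{\hat v}\ \sup_{\beta,\ \mathcal P(r)}\E|\hat v(Y)-\sigma_n^2|,\\
\Omega(X,a)&=\max\{a^tT(g)a:\ g\in K(r),\ \|MT(g)M\|_F\le1\},
\end{align*}
where the infimum is over all estimators. Let $\hat v_r=\hat\ep^{\,t}A\hat\ep$, where the symmetric matrix $A$ minimizes
\begin{equation}\label{crit}
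\sum_{|k|<n}r_k\,\Big|\sum_{i-j=k}(MAM-aa^t)_{i,j}\Big|+\|A\|_F .
\end{equation}
The next result adapts the modulus of continuity method of Donoho \cite{Donoho}.

\begin{theo}\label{modulus}
For every design and every contrast,
\[\frac{\Omega(X,a)}{16R}\le\mathcal R(X,a)\le2R\,\Omega(X,a).\]
More generally, if $|\gamma(k)|\le Lr_k$ for all $k$, then
\begin{equation}\label{upper}
\E|\hat v_r-\sigma_n^2|\le(2L^2R^2+S)^{1/2}\,\Omega(X,a).
\end{equation}
\end{theo}

The estimator \eqref{est} needs a valid bound on the correlations. In contrast, $\hat v_r$ does not depend on $L$, and a single estimator covers all geometric rates.

\begin{Cor}\label{adapt}
Let $r_k=\exp(-k/\log(k+e))$ and $\limsup p/n<1/2$. If $S<\infty$ and $\gamma(k)=O(\rho^{|k|})$ for some unknown $\rho<1$, then $\hat v_r-\sigma_n^2\to0$ in $\LL^1$.
\end{Cor}

Let $\mathcal R_n(p)$ be the supremum of $\mathcal R(X,a)$ over all $n\times p$ designs and all contrasts. For $0<\rho<1$ and $0<\kappa<1/2$, consider the annulus and the arc
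\[\mathbb A=\{z\in\mathbb C:\ \rho<|z|<1/\rho\},\qquad E_\kappa=\{e^{\ii\lambda}:\ 2\pi\kappa\le|\lambda|\le\pi\}.\]
Let $w_\kappa$ be the continuous function on $\overline{\mathbb A}$ which is harmonic in $\mathbb A\setminus E_\kappa$, equal to $1$ on $E_\kappa$ and equal to $0$ on $\partial\mathbb A$. Put $\omega(\kappa,\rho)=w_\kappa(1)$. This is the probability that planar Brownian motion started at $1$ meets $E_\kappa$ before leaving $\mathbb A$.

\begin{theo}\label{geo}
If $r_k=\rho^k$ and $p/n\to\kappa\in(0,1/2)$, then
\[\mathcal R_n(p)=n^{-\omega(\kappa,\rho)/2+o(1)}.\]
\end{theo}

The rate is therefore a power of $n$ for every $\kappa<1/2$. Its exponent decreases continuously from $1/2$ to $0$ as $\kappa$ goes from $0$ to $1/2$. We do not identify the factor $n^{o(1)}$.

\begin{theo}\label{poly}
If $r_k=(1+k)^{-1-s}$ with $s>0$, then for all $1\le p<n$, up to constants depending only on $s$,
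\[\mathcal R_n(p)\asymp n^{-s/(2s+1)}+(p/n)^s.\]
\end{theo}

In both theorems, the lower bound is obtained with the contrast $\bar a$. In the second one, polynomial regression is a least favourable design, and the rate for fixed $p$ is preserved for all designs exactly when $p=O(n^{2s/(2s+1)})$.

\section{Examples of stationary processes}

\subsection{Geometric decay}

For a Hannan process, $|\gamma(k)|\le\sum_j\|P_0(\ep_j)\|_{\LL^2}\|P_0(\ep_{j+k})\|_{\LL^2}$. Hence geometric decay of the projections gives a quasianalytic envelope of the form $\min(1,C\rho^k)$.

Stationary ARMA processes with i.i.d.\ centered innovations in $\LL^4$ also satisfy $S<\infty$. If their spectral density is positive, Corollary~\ref{adapt} and Proposition~\ref{forms} give asymptotically exact intervals under \eqref{C2}, for all designs with $\limsup p/n<1/2$. Neither the orders nor the coefficients need to be known. One example is the centered version of the chain $Z_{k+1}=(Z_k+\eta_{k+1})/2$ with Bernoulli innovations, which is not strongly mixing (see \cite{CD}).

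\subsection{Slower decay}

The envelope $\exp(-k/\log(k+e))$ is quasianalytic. The envelopes $\exp(-k/\log^2(k+e^2))$, $\exp(-k^b)$ with $0<b<1$, and $(1+k)^{-1-s}$ are not. Polynomial bounds arise, for instance, for the intermittent maps discussed in \cite{CD}. If such a bound is all that is known about the correlations, then $p=o(n)$ is the exact range in which every design can be handled. Beyond this range, a condition on the design such as \eqref{C3} is unavoidable.

\section{Proofs}

\subsection{Proposition~\ref{forms}}

For a random variable $Z$, write $Z_l=Z\circ\mathbb T^l$. Vectors and matrices are extended by zero outside $\{1,\dots,n\}$. Let $d^j=P_0(\ep_j)$ and $\Delta=\sum_j\|d^j\|_{\LL^2}$, so that $\ep_i=\sum_jd^j_{i-j}$.

Bounded variables are dense in $P_0(\LL^2)$. Given $\delta>0$, choose bounded $b^j\in P_0(\LL^2)$, only finitely many of them non-zero, with $\sum_j\|d^j-b^j\|_{\LL^2}\le\delta$. Put $\zeta_i=\sum_jb^j_{i-j}$. By orthogonality of martingale differences, for $x\in\mathbb R^n$,
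\[\|x^t\ep\|_{\LL^2}\le\Delta\|x\|,\qquad\|x^t(\ep-\zeta)\|_{\LL^2}\le\delta\|x\|.\]
Diagonalizing $A=A_n$, we obtain $\|\ep^tA\ep-\zeta^tA\zeta\|_{\LL^1}\le\delta(2\Delta+\delta)$. Since $\delta$ is arbitrary and $\min G\le\sigma_n^2\le\max G$, it suffices to prove (ii) for $\zeta$, and to prove that for all real $y$,
\begin{equation}\label{cf}
\E\exp(\ii y\,a^t\zeta)-\exp\big(-y^2\Var(a^t\zeta)/2\big)\longrightarrow0.
\end{equation}

Let $Z$ be bounded and $\mathcal F_0$-measurable. As $\mathcal F_{-\infty}$ is trivial, $c(k)=\mathrm{Cov}(Z,Z_k)$ tends to $0$. For all weights $\pi_l$ and all $N$,
\[\Var\Big(\sum_l\pi_lZ_l\Big)\le(2N+1)c(0)\sum_l\pi_l^2+\sup_{|k|>N}|c(k)|\Big(\sum_l|\pi_l|\Big)^2.\]
Consequently,
\begin{equation}\label{lln}
\Var\Big(\sum_l\pi_lZ_l\Big)\to0\quad\text{whenever}\quad\sum_l|\pi_l|\le1\ \text{ and }\ \max_l|\pi_l|\to0.
\end{equation}

Now $a^t\zeta$ is the sum of the martingale differences $\xi_l=\sum_ja_{l+j}b^j_l$, and $\max_l\|\xi_l\|_{\LL^\infty}\to0$. Applying \eqref{lln} with $Z=b^jb^{j'}$ and $\pi_l=a_{l+j}a_{l+j'}$, we get $\sum_l\xi_l^2-\Var(a^t\zeta)\to0$ in $\LL^2$. The martingale Central Limit Theorem \cite[Theorem 3.2]{HH}, used along subsequences on which the variance converges, gives \eqref{cf}.

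For (ii), the form $\zeta^tA\zeta$ is a finite sum, over $j$ and $j'$, of the terms
\[\sum_{l,l'}A_{l+j,l'+j'}\,b^j_l\,b^{j'}_{l'}.\]
The part $l=l'$ is covered by \eqref{lln}, because $\sum_l|A_{l+j,l+j'}|\le\|A\|_1$ and all entries are bounded by $\|A\|$. The part $l'<l$ is a sum of martingale differences in $l$. Its second moment is at most $\|b^j\|_{\LL^\infty}^2\|b^{j'}\|_{\LL^2}^2\|A\|_F^2$, and $\|A\|_F^2\le\|A\|_1\|A\|\to0$. The part $l<l'$ is symmetric. \qed

\subsection{Theorem~\ref{pos} and Corollary~\ref{stud}}

For $g\in\mathcal A$ and $1\le q<n/2$, let $g^{[q]}(\lambda)=\sum_{|k|\le q}g_ke^{\ii k\lambda}$ and $\tau_q=\sum_{|k|>q}|g_k|$. Filling in two $q\times q$ corners of $T(g^{[q]})$ produces a symmetric circulant matrix $C_q$. Its eigenvalues are $g^{[q]}(2\pi j/n)$, $1\le j\le n$, and
\begin{equation}\label{circ}
\operatorname{rank}\big(C_q-T(g^{[q]})\big)\le2q,\qquad\|T(g)-T(g^{[q]})\|\le\tau_q.
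\end{equation}

\begin{lem}\label{level}
For every design, every $g\in\mathcal A$, $1\le q<n/2$ and $\delta>0$,
\[m\{|g|>\delta+2\tau_q\}\le\frac{2p+6q}{n}+\frac{\|MT(g)M\|_F^2}{n\delta^2}.\]
\end{lem}

\begin{proof}
For any matrix $B$, the difference $B-MBM=HB+MBH$ has rank at most $2p$. By \eqref{circ}, $C_q$ is therefore the sum of $MT(g)M$, a matrix of norm at most $\tau_q$, and a matrix of rank at most $2p+2q$. By Weyl's inequalities, the number of singular values of $C_q$ exceeding $\delta+\tau_q$ is at most
\[2p+2q+\delta^{-2}\|MT(g)M\|_F^2.\]
This bounds the number of points $2\pi j/n$ in the set $O=\{|g^{[q]}|>\delta+\tau_q\}$. Since $(g^{[q]})^2$ has degree at most $2q$, the set $O$ is the whole circle or a disjoint union of at most $4q$ arcs. An arc of measure $\mu$ contains at least $n\mu-1$ of these points. The lemma follows, because $\{|g|>\delta+2\tau_q\}\subset O$.
\end{proof}

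We use the following uniqueness theorem.

\medskip
\noindent\textbf{Beurling's theorem} \cite[Section VII.B.5]{Koosis}. \emph{Let $g\in\LL^2(m)$ satisfy
\[\sum_{k\ge1}k^{-2}\log\Big(\sum_{|j|\ge k}|g_j|^2\Big)=-\infty.\]
If $g$ vanishes on a set of positive measure, then $g=0$ almost everywhere.}
\medskip

For $g\in K(r)$ we have $\sum_{|j|\ge k}g_j^2\le Rr_k$, so the theorem applies under \eqref{Q}.

\begin{lem}\label{stab}
Assume that $(r,\kappa)$ satisfies (b) and that $\limsup p/n\le\kappa$. For each $\eta>0$ there are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and $g\in K(r)$,
\[\|MT(g)M\|_F^2\le\delta n\quad\Longrightarrow\quad\|g\|_\infty\le\eta.\]
\end{lem}

\begin{proof}
Otherwise, along a subsequence, there are $g^{(n)}\in K(r)$ with $\|g^{(n)}\|_\infty>\eta$ and $\|MT(g^{(n)})M\|_F^2=o(n)$. By compactness, we may assume that $g^{(n)}$ converges uniformly to some non-zero $g\in K(r)$. Since $\|T(g-g^{(n)})\|_F\le\sqrt n\|g-g^{(n)}\|_\infty$, we also have $\|MT(g)M\|_F^2=o(n)$.

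In Lemma~\ref{level}, let $n\to\infty$, then $q\to\infty$ and $\delta\to0$. This gives $m\{g\ne0\}\le2\kappa$. If $\kappa=0$, then $g=0$. If $\kappa<1/2$ and \eqref{Q} holds, then $g=0$ by Beurling's theorem. Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
On the compact set $\{g\in\mathcal C(r):g_0=1\}$, the matrix $T(g)$ is positive definite, so $MT(g)M\neq0$. The criterion in \eqref{est} thus tends to infinity with $g_0$, and the minimum is attained.

Let $g=\hat G_n-G$. The function $G$ belongs to the convex set $\mathcal C(r)$, and $\E(\hat\ep\hat\ep^{\,t})=M\Gamma M$. The first order condition at the minimum gives
\[\|MT(g)M\|_F^2\le\tr\big((\hat\ep\hat\ep^{\,t}-M\Gamma M)\,T(g)\big)=n\sum_{|k|<n}g_k(\hat\gamma_k-\E\hat\gamma_k).\]
Put $\nu=\int\hat G_n\,dm+\gamma(0)$. Then $\nu\ge\gamma(0)$ and $g/\nu\in K(r)$, so that
\[\frac1n\|MT(g/\nu)M\|_F^2\le\frac1{\gamma(0)}\sum_{|k|<n}r_k|\hat\gamma_k-\E\hat\gamma_k|.\]
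Each $\hat\gamma_k$ is a quadratic form in $\ep$ whose symmetric matrix has norm at most $1/n$. By Proposition~\ref{forms}(ii), $\E|\hat\gamma_k-\E\hat\gamma_k|\to0$. This quantity is bounded by $2\gamma(0)$, so the right-hand side tends to $0$ in $\LL^1$ by dominated convergence.

Lemma~\ref{stab} now shows that $\|g\|_\infty/\nu\to0$ in probability. As $\nu\le2\gamma(0)+\|g\|_\infty$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stud}]
The eigenvalues of $\Sigma=U^t\Gamma U$ lie in $[\min G,\max G]$. For fixed $x\ne0$, the normalization of the vector $U\Sigma^{-1/2}x$ satisfies \eqref{C2}. By Proposition~\ref{forms}(i) and the Cram\'er--Wold device, $\Sigma^{-1/2}U^t\ep$ converges to $\mathcal N(0,I_d)$. Moreover $\|U^tT(\hat G_n)U-\Sigma\|\le\|\hat G_n-G\|_\infty$, and Slutsky's lemma applies. None of these variables depends on $\beta$.
\end{proof}

\subsection{Theorem~\ref{neg}}

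The first lemma removes the information contained in $HY$ by means of a diffuse prior.

\begin{lem}\label{gauss}
Fix a design, a contrast, and $g\in\mathcal A$ with $\|g\|_\infty\le1/2$. Let $X\beta=\Lambda H\xi$, where $\Lambda>0$ and $\xi\sim\mathcal N(0,I_n)$ is independent of $\ep$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the resulting probabilities when $\ep\sim\mathcal N(0,I_n)$ and $\ep\sim\mathcal N(0,I_n+T(g))$. As $\Lambda\to\infty$:
\begin{enumerate}
\item[(i)] the total variation distance between the two laws of $Y$ has a limit at most $\frac12\|MT(g)M\|_F$;
\item[(ii)] under $\mathbb Q_1$, the law of $\theta$ given $Y$ is Gaussian, with a non-random variance whose limit is at least $1+a^tT(g)a-2\|MT(g)a\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Observing $Y$ is the same as observing $(H\xi+\Lambda^{-1}H\ep,\,M\ep)$. This Gaussian vector converges to $(H\xi,M\ep)$, which is non-degenerate on $V\times V^\perp$. Total variation distances and conditional variances converge with it.

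The limit in (i) is thus the distance between the two laws of $M\ep$. If $\mu_j$ are the eigenvalues of $MT(g)M$, the Kullback divergence is $\frac12\sum(\mu_j-\log(1+\mu_j))\le\frac12\sum\mu_j^2$. Pinsker's inequality gives (i).

Since $\theta=a^tY-a^t\ep$, the limit in (ii) is $\Var(a^t\ep\,|\,M\ep)$. The covariance of $M\ep$ with $a^t\ep$ is $MT(g)a$, and the covariance operator of $M\ep$ on $V^\perp$ is at least $1/2$. This gives (ii).
\end{proof}

\begin{lem}\label{crit2}
Suppose that some $g\in K(r)$ satisfies $g(0)>0$, $\|MT(g)M\|_F\to0$ and $\|MT(g)\bar a\|\to0$, for a sequence of designs with $\bar a\in V$. Then there are no oracle intervals for $\mathcal H(r)$ and $\bar a$.
\end{lem}

\begin{proof}
Replace $g$ by $g/(2R)$, so that $\sum|g_k|\le1/2$. By the binomial series, $\sqrt{1+g}\in\mathcal A$. The Gaussian process with $G=1+g$ is then a two-sided moving average of i.i.d.\ variables with summable coefficients. It belongs to $\mathcal H(r)$, and so does white noise.

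Suppose that $I_n$ are oracle intervals. By Fej\'er's theorem, $\bar a^tT(g)\bar a\to g(0)$. By Lemma~\ref{gauss}, we can choose $\Lambda=\Lambda_n$ such that the distance between the laws of $Y$ tends to $0$, and the conditional variance has lower limit at least $1+g(0)$.

Fix $\delta>0$ with $(1+\delta)^2<1+g(0)$. The event $\{|I_n|\le2z_\alpha(1+\delta)\}$ has probability tending to $1$ under $\mathbb Q_0$, hence also under $\mathbb Q_1$. Conditioning on $Y$, we find
\[\limsup_{n\to\infty}\mathbb Q_1(\theta\in I_n)\le\PP\Big(|\mathcal N(0,1)|\le\frac{z_\alpha(1+\delta)}{\sqrt{1+g(0)}}\Big)<1-\alpha.\]
This contradicts the coverage requirement.
\end{proof}

\begin{lem}\label{band}
For the polynomial design with $p$ columns, if $g\in\mathcal A$ vanishes outside $\{|\lambda|\le p/(2n)\}$, then $\|MT(g)\|_F\le n(e/4)^p\|g\|_\infty$.
\end{lem}

\begin{proof}
For such $\lambda$ and $1\le j\le n$, we have $|\lambda(j-n/2)|\le p/4$. By Taylor's formula, $j\mapsto e^{-\ii\lambda(j-n/2)}$ is within $(p/4)^p/p!\le(e/4)^p$ of a polynomial of degree less than $p$. Hence $\|Me_\lambda\|\le(e/4)^p$, and we conclude with \eqref{toep}.
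\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
(i) We use the classical infinite product construction (see \cite{Ingham}). For $j\ge1$, let $k_j=\min\{k\ge1:\log(1/r_k)\ge j\}$. Since \eqref{Q} fails,
\[\sum_{j\ge1}\frac1{k_j}\le\sum_{j\ge1}\sum_{k\ge k_j}\frac1{k^2}\le\sum_{k\ge1}\frac{\log(1/r_k)}{k^2}<\infty.\]
Choose $N$ such that $\sum_{j>N}e/k_j<\kappa/8$, and set
\[g_k=e^{-N-1}\prod_{j>N}\Big(\frac{\sin(ek/k_j)}{ek/k_j}\Big)^2,\qquad g_0=e^{-N-1}.\]
Each factor is at most $1$, and those with $N<j\le\log(1/r_k)$ are at most $1/e$. Therefore $0\le g_k\le r_k$, so $g\in K(r)$ and $g(0)>0$. The product is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\kappa/4$ in absolute value. Thus $g$ vanishes outside $[-\kappa/4,\kappa/4]$. Lemmas~\ref{band} and~\ref{crit2} give the result.

(ii) Take $g_0=g_{\pm1}=r_2$, $g_{\pm2}=r_2/2$, and $g_k=0$ otherwise. The space $V^\perp$ is spanned by the differences $v_i$ of the basis vectors with indices $2i$ and $2i-1$. With $l=i-j$,
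\[v_i^tT(g)v_j=2g_{2l}-g_{2l-1}-g_{2l+1}=0,\]
so $MT(g)M=0$. The vector $T(g)\bar a-g(0)\bar a$ has at most four non-zero coordinates, each $O(n^{-1/2})$, and $M\bar a=0$. Lemma~\ref{crit2} applies.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\begin{Rem}\label{half}
Let $V$ be spanned by $\bar a$ and the basis vectors of even index. Then $\|Wh\|_\infty\le1/2+c_n/n$. Vectors of $V^\perp$ are supported on odd indices, so $MT(g)M=0$ for $g(\lambda)=2r_1\cos\lambda$. Lemma~\ref{crit2} applies as in (ii). Hence the constant $1/2$ in \eqref{C3} is optimal.
\end{Rem}

\subsection{Theorem~\ref{lev}}

Write $\ell=1-h$. We have $Me_\lambda=\ell(\lambda)e_\lambda+u_\lambda$, with $u_\lambda\perp e_\lambda$ and $\|u_\lambda\|^2=\ell(\lambda)-\ell(\lambda)^2$. By Jensen's inequality and \eqref{C3},
\[D\ge(W\ell)^2\ge(1-\eta)W\ell\ge(1-\eta)^2.\]
The operator $D^{-1}\mathcal L$ is positive, and
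\[D^{-1}\mathcal L1=\frac{W\ell-D}{D}\le\vartheta:=\frac\eta{1-\eta}<1.\]
So $D^{-1}\mathcal L\varphi(\lambda)$ is the integral of $\varphi$ against a positive measure of mass at most $\vartheta$. The Neumann series gives a unique solution $\tilde G_n$, with $\|\tilde G_n\|_\infty\le C\|\ep\|^2$. In particular, $N_n=\sup_\lambda\E|\tilde G_n(\lambda)-G(\lambda)|$ is finite. Subtracting $DG+\mathcal LG$ from both sides of the equation and using Fubini's theorem, we obtain
\begin{equation}\label{contr}
N_n\le\vartheta N_n+(1-\eta)^{-2}\sup_\lambda\E\big|(WJ-DG-\mathcal LG)(\lambda)\big|.
\end{equation}

The Fej\'er kernel lies between $0$ and $c_n$ and has integral $1$. By \eqref{toep}, $WJ(\lambda)$ is a non-negative quadratic form in $\ep$, with trace at most $1$ and norm at most $c_n/n$. Proposition~\ref{forms}(ii), applied along arbitrary sequences $\lambda_n$, gives $\sup_\lambda\E|WJ(\lambda)-\E WJ(\lambda)|\to0$.

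Next, uniformly in $\lambda$,
\[\|\Gamma e_\lambda-G(\lambda)e_\lambda\|\le\sum_k|\gamma(k)|\min\big(1,\sqrt{|k|/n}\big)\longrightarrow0.\]
Since $u_\lambda\perp e_\lambda$, it follows that, uniformly in $\lambda$,
\[\E J(\lambda)=(Me_\lambda)^*\Gamma(Me_\lambda)=\ell(\lambda)^2G(\lambda)+u_\lambda^*\Gamma u_\lambda+o(1).\]
As $G$ is uniformly continuous and $c_n\to\infty$, we also have $\|W(\ell^2G)-DG\|_\infty\to0$. The last term of \eqref{contr} thus tends to $0$, and so does $N_n$. Finally, by \eqref{toep}, $a^tT(\tilde G_n)a-\sigma_n^2$ is the integral of $\tilde G_n-G$ against the probability measure $n|e_\lambda^*a|^2dm(\lambda)$. \qed

\subsection{Theorem~\ref{modulus} and Corollary~\ref{adapt}}

Write $\Omega=\Omega(X,a)$. The first term of \eqref{crit} equals
\[b(A)=\max_{g\in K(r)}\big\{a^tT(g)a-\tr(AMT(g)M)\big\}.\]
Let $Z$ range over the symmetric matrices with $\|Z\|_F\le1$. The pairs $(g,Z)$ form a compact convex set. By the minimax theorem for functions that are affine in each argument,
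\[\min_A\big(b(A)+\|A\|_F\big)=\max_{g,Z}\ \inf_A\Big\{a^tT(g)a-\tr\big(A(MT(g)M-Z)\big)\Big\}=\Omega,\]
because the infimum is $-\infty$ unless $Z=MT(g)M$.

If $G/L\in K(r)$, the bias of $\hat v_r$ is at most $Lb(A)$ in absolute value. With $B=MAM$, its variance is
\[2\tr(B\Gamma B\Gamma)+\sum_{i,j,k,l}B_{i,j}B_{k,l}\cum(\ep_i,\ep_j,\ep_k,\ep_l)\le(2L^2R^2+S)\|A\|_F^2,\]
where we used $2|B_{i,j}B_{k,l}|\le B_{i,j}^2+B_{k,l}^2$. Since $R\ge1$, this proves \eqref{upper} and the upper bound.

For the lower bound, let $g$ attain $\Omega$. The Gaussian processes with $G=\frac12$ and $G=\frac12(1+g/(2R))$ belong to $\mathcal P(r)$, and their values of $\sigma_n^2$ differ by $\Omega/(4R)$. By Lemma~\ref{gauss}(i) and a change of scale, there is a prior on $\beta$ for which the two laws of $Y$ are at distance at most $1/2$. The sum of the two risks of any estimator is then at least $\Omega/(8R)$. This proves the theorem.

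The envelope of Corollary~\ref{adapt} is quasianalytic, so $\Omega\to0$ by Lemma~\ref{stab}. Moreover $\rho^k=O(r_k)$ for every $\rho<1$, and \eqref{upper} applies. \qed

\subsection{Theorem~\ref{geo}}

By Theorem~\ref{modulus}, it is enough to estimate the supremum of $\Omega(X,a)$. We write $\omega(\kappa)=\omega(\kappa,\rho)$.

This function is continuous. Indeed, for $\kappa<\kappa'$, the maximum principle gives
\[0\le w_\kappa-w_{\kappa'}\le\max_{E_\kappa}(1-w_{\kappa'}).\]
Each point of $E_\kappa\setminus E_{\kappa'}$ is within $2\pi(\kappa'-\kappa)$ of an endpoint of $E_{\kappa'}$, and $w_{\kappa'}$ dominates the harmonic measure of a subarc of fixed length with that endpoint. By rotation invariance, the bound tends to $0$ with $\kappa'-\kappa$, locally uniformly in $(0,1/2)$.

Throughout the proof, $q=O(\log n)$ is chosen so that $\tau_q\le1/n$ for all $g\in K(r)$.

\subsubsection{Upper bound}

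\begin{lem}\label{sym}
Let $F$ be holomorphic near $\overline{\mathbb A}$, with $|F|\le1$ on $\mathbb A$. If $0<\eta<1$ and $m\{\lambda:|F(e^{\ii\lambda})|>\eta\}\le2\kappa$, then $|F|\le\eta^{\omega(\kappa)}$ on the unit circle.
\end{lem}

\begin{proof}
We follow Baernstein's comparison method. The function $u=\log^+(|F|/\eta)/\log(1/\eta)$ is continuous and subharmonic, and $0\le u\le1$ on $\overline{\mathbb A}$. Let $v=1-w_\kappa$ and $y_0=\log(1/\rho)$. On the rectangle $[-y_0,y_0]\times[0,\pi]$, define
\[u^\star(y,\phi)=\sup_{|B|=2\phi}\int_Bu(e^{y+\ii\lambda})\,d\lambda,\qquad
\bar v(y,\phi)=\int_{-\phi}^{\phi}v(e^{y+\ii\lambda})\,d\lambda,\]
where the supremum is over subsets of $[-\pi,\pi]$ of Lebesgue measure $2\phi$. Both functions are continuous. Baernstein's theorem \cite[Theorem A]{Baernstein} states that, for $u$ subharmonic in an annulus, $u^\star$ is subharmonic in the open rectangle. Differentiation under the integral shows that $\bar v$ is harmonic there, except on the slit $\{0\}\times[2\pi\kappa,\pi]$.

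Let $\delta>0$ and $\Psi=u^\star-\bar v-\delta\phi$, and suppose that $\max\Psi>0$. We show that this maximum cannot be attained anywhere.

\emph{On the sides $\phi=0$ and $y=\pm y_0$.} There $\Psi\le0$, because $u\le1=v$ on $\partial\mathbb A$.

\emph{On the slit.} We have $u^\star(0,\phi)=2\int_0^\phi\tilde u$, where $\tilde u$ is the symmetric non-increasing rearrangement of $u$ on the unit circle. It is continuous, and by assumption it vanishes on $[2\pi\kappa,\pi]$. Also $v=0$ on $E_\kappa$. So the left derivative of $\Psi$ in $\phi$ equals $-\delta$ at each point of the slit, and no such point is a maximum.

\emph{On the side $\phi=\pi$.} The circular integral $u^\star(y,\pi)$ is convex in $y$, while $\bar v(y,\pi)$ is affine on $[-y_0,0]$ and on $[0,y_0]$. Hence $\Psi(y,\pi)\le\max(0,\Psi(0,\pi))<\max\Psi$.

The remaining points form a domain in which $\Psi$ is subharmonic, so the maximum principle gives a contradiction. Letting $\delta\to0$, we get $u^\star\le\bar v$. Take $y=0$, divide by $2\phi$ and let $\phi\to0$. This gives $u\le v(1)=1-\omega(\kappa)$ on the unit circle, which is the claim.
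\end{proof}

Fix $\kappa'\in(\kappa,1/2)$, and let $g\in K(r)$ satisfy $\|MT(g)M\|_F\le1$. Apply Lemma~\ref{level} with $\delta=n^{-1/2}\log n$. For large $n$, uniformly in $g$ and in the design,
\[m\{|g^{[q]}|>2\delta\}\le2\kappa'.\]
The function $F(z)=(2q+1)^{-1}\sum_{|k|\le q}g_kz^k$ is bounded by $1$ on $\mathbb A$. Lemma~\ref{sym} with $\eta=2\delta$ yields
\[a^tT(g)a\le\|g\|_\infty\le(2q+1)(2\delta)^{\omega(\kappa')}+1/n=n^{-\omega(\kappa')/2+o(1)}.\]
It remains to let $\kappa'$ decrease to $\kappa$.

\subsubsection{Lower bound}

\begin{lem}\label{blaschke}
Let $0<\kappa<1/2$ and $\delta>0$. There exist $b>0$ and a holomorphic function $B$ on $\mathbb A$ such that $|B|\le1$, the function $\lambda\mapsto B(e^{\ii\lambda})$ is real and even, and
\[\max_{E_\kappa}|B|=e^{-b},\qquad|B(1)|\ge e^{-b(\omega(\kappa)+\delta)}.\]
\end{lem}

\begin{proof}
The map $z\mapsto(z+1/z)/2$ sends $\mathbb A$ onto the interior of an ellipse. Compose it with a conformal map onto the unit disc that is real on the real axis, and call the result $\chi$. Then $E_\kappa=\chi^{-1}(\mathcal I)$ for a compact interval $\mathcal I\subset(-1,1)$.

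Let $\mu$ be the Green equilibrium probability measure of $\mathcal I$ in the disc \cite[Section II.5]{ST}. Its potential
\[\Phi(x)=\int\log\Big|\frac{1-yx}{x-y}\Big|\,d\mu(y)\]
is continuous, harmonic off $\mathcal I$, zero on the unit circle, and equal to a constant $\Phi_0>0$ on $\mathcal I$. Therefore $w_\kappa=(\Phi\circ\chi)/\Phi_0$.

Choose points $y_{1,N},\dots,y_{N,N}\in\mathcal I$ whose empirical measures converge weakly to $\mu$, and put
\[B_N=\prod_{j=1}^N\frac{\chi-y_{j,N}}{1-y_{j,N}\,\chi}.\]
Since $\chi(1)\notin\mathcal I$, we have $-N^{-1}\log|B_N(1)|\to\Phi_0\,\omega(\kappa)$. The kernel is non-negative and lower semicontinuous on $\mathcal I\times\mathcal I$, so
\[\liminf_{N\to\infty}\Big(-N^{-1}\log\max_{E_\kappa}|B_N|\Big)\ge\Phi_0.\]
We take $B=B_N$ with $N$ large.
\end{proof}

Fix $\kappa'\in(0,\kappa)$ and $\delta\in(0,1)$, and let $B$ and $b$ be given by the lemma for $\kappa'$. With $N=\lceil(\log n)/(4b)\rceil$, set
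\[g(\lambda)=\frac\rho4\,B(e^{\ii\lambda})^{2N}\big(\cos\lambda-\cos(\pi\kappa')\big).\]
The holomorphic extension of $g$ to $\mathbb A$ is bounded by $1/2$, so $g\in K(r)$ by Cauchy's estimates. For large $n$ and some $c>0$,
\begin{equation}\label{peak}
\bar a^tT(g)\bar a\ge g(0)-\frac1n\sum_k|k|\rho^{|k|}\ge c\,n^{-(\omega(\kappa')+\delta)/2}.
\end{equation}

We now build a design that hides $g$. On $E_{\kappa'}$ we have $|g|\le\frac12n^{-1/2}$. In view of the sign of $g$,
\[\{g>\tfrac12n^{-1/2}\}\subset\{|\lambda|<\pi\kappa'\},\qquad
\{g<-\tfrac12n^{-1/2}\}\subset\{\pi\kappa'<|\lambda|<2\pi\kappa'\}.\]
Each of the two sets on the right has measure $\kappa'$ and consists of at most two arcs. Let $n_+$ and $n_-$ be the numbers of eigenvalues of $T(g)$ above $n^{-1/2}$ and below $-n^{-1/2}$. By \eqref{circ} and Weyl's inequalities, for large $n$,
\[\max(n_+,n_-)\le\kappa'n+2q+2\le p-1.\]

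We cancel these eigenvalues in pairs, as in the converse of Cauchy's interlacing theorem \cite{FP}. In an orthonormal eigenbasis of $T(g)$, form $\min(n_+,n_-)$ disjoint pairs $(x_+,x_-)$, with eigenvalues $\mu_+>n^{-1/2}$ and $-\mu_-<-n^{-1/2}$. For each pair, the vector
\[x=\sqrt{\mu_-}\,x_++\sqrt{\mu_+}\,x_-\]
satisfies $x^tT(g)x=0$. Let $\mathcal Z$ be the span of these vectors and of the eigenvectors with eigenvalue in $[-n^{-1/2},n^{-1/2}]$. These generators are orthogonal both for the scalar product and for the form $T(g)$. Hence $|x^tT(g)x|\le n^{-1/2}\|x\|^2$ on $\mathcal Z$, and $\mathcal Z$ has codimension $\max(n_+,n_-)\le p-1$.

Choose the design so that $V^\perp$ is a subspace of $\mathcal Z\cap\bar a^\perp$ of dimension $n-p$. Then $\bar a\in V$ and $\|MT(g)M\|\le n^{-1/2}$, whence $\|MT(g)M\|_F\le1$. So \eqref{peak} is a lower bound for $\Omega(X,\bar a)$. We conclude by letting $\delta\to0$ and $\kappa'\to\kappa$. \qed

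\subsection{Theorem~\ref{poly}}

Let $x=\min(n^{1/(2s+1)},n/p)$, which lies in $[1,n]$. By Theorem~\ref{modulus}, we must show that the supremum of $\Omega(X,a)$ is of order $x^{-s}$. Constants depend only on $s$.

\emph{Upper bound.} Since $\Omega\le R$, we may assume that $x\ge16$. Let $q=\lfloor x/16\rfloor$, and let $g\in K(r)$ satisfy $\|MT(g)M\|_F\le1$. Put $B=T(g^{[q]})$ and $\Sigma=\sum_{|k|\le q}g_k^2$. Then $\|B\|_F^2\ge(n-q)\Sigma$ and $\|B\|^2\le(2q+1)\Sigma$, so that
\[\|MBM\|_F^2\ge\|B\|_F^2-2\|HB\|_F^2\ge\big(n-q-2p(2q+1)\big)\Sigma\ge n\Sigma/2.\]
On the other hand,
\[\|MBM\|_F\le1+\Big(n\sum_{|k|>q}r_k^2\Big)^{1/2}\le1+C\sqrt n\,q^{-s-1/2}.\]
Therefore
\[\|g\|_\infty\le\sqrt{(2q+1)\Sigma}+\tau_q\le C\big(\sqrt{q/n}+q^{-s}\big)\le C'x^{-s}.\]

\emph{Lower bound.} Let $\varphi$ be the convolution square of a non-zero, smooth, even, non-negative function supported in $[-1/4,1/4]$. Its Fourier transform $\hat\varphi$ is non-negative, rapidly decreasing, and positive on $[-1/2,1/2]$. Put $g(\lambda)=c\,x^{-s}\varphi(x\lambda)$ on $[-\pi,\pi]$. Then
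\[0\le g_k=\frac c{2\pi}\,x^{-s-1}\hat\varphi(k/x)\le Cc\,(x+|k|)^{-s-1},\]
so $g\in K(r)$ for small $c$.

Take the polynomial design. If $x=n^{1/(2s+1)}$, then $\|T(g)\|_F^2\le n\sum g_k^2\le Cc^2$. Otherwise $x=n/p$ and $p\ge n^{2s/(2s+1)}$. In that case $n(e/4)^p$ is bounded, and Lemma~\ref{band} gives $\|MT(g)\|_F\le Cc$. In both cases $\|MT(g)M\|_F\le1$ for small $c$, and
\[\Omega(X,\bar a)\ge\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)g_k\ge\frac12\sum_{|k|\le x/2}g_k\ge c'x^{-s}.\]
This completes the proof. \qed

\end{document}
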